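# On the complexity of bilevel linear programs with a known optimistic or pessimistic solution: a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract** Zare, Özaltın and Prokopyev showed that computing an optimal pessimistic solution of a bilevel linear program is NP-hard even when an optimal optimistic solution is supplied, and that the same holds with the two cases exchanged. We prove both statements with one reduction from 3-SAT. Its two versions differ only in the order of two terms in a chain of inequalities. In the case whose solution is supplied, the leader's objective function is constant, so no optimal solution has to be planted and no large penalty is needed. The data are bounded integers, and hence the hardness holds in the strong sense. The same construction gives those authors' hardness results on common and multiple optimal solutions.

**Keywords** Bilevel linear programs · Optimistic and pessimistic solutions · Computational complexity · Strong NP-hardness

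## 1 Introduction

In a bilevel program a *leader* fixes a decision, and a *follower* then solves an optimization problem that depends on it. The follower's problem may have several optimal solutions, with different costs to the leader. Such ties are broken in the leader's favor in the *optimistic* case and against the leader in the *pessimistic* case.

We study bilevel linear programs (BLPs) with rational data:

$$
[\mathrm{BLP}]\qquad \text{“}\min_{x\in\mathbb X}\text{”}\ \ c^\top x+d_1^\top y\quad\text{subject to}\quad y\in H(x)=\operatorname{argmax}\{d_2^\top y' : y'\in Y(x)\},
$$

where $Y(x)=\{y\in\mathbb R^{n_2}_+ : Ax+By\le h\}$. A maximizing leader is covered by a change of signs. As in [13], we assume throughout:

- **A1:** $\mathbb X\subseteq\mathbb R_+^{n_1}$ is a nonempty polytope, given by linear inequalities.
- **A2:** $Y(x)$ is nonempty and bounded for each $x\in\mathbb X$.

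The optimistic and pessimistic problems minimize, respectively,

$$
f(x)=c^\top x+\min_{y\in H(x)}d_1^\top y\qquad\text{and}\qquad f^p(x)=c^\top x+\max_{y\in H(x)}d_1^\top y
$$

over $\mathbb X$. Their optimal values are written $f^*$ and $f_p^*$.

BLPs are strongly NP-hard [6], and their decision versions belong to NP [3]. For recent results on restricted dimensions, see [4, 10]. Zare, Özaltın and Prokopyev [13] asked whether a solution of one case helps in solving the other. Their main complexity result [13, Propositions 1 and 4] is that each case stays NP-hard when a solution of the other is known.

One direction can also be deduced from the hardness of linear max–min programs [6]. If $d_2=0$, the optimistic case is a linear program (LP), while the pessimistic case is a min–max problem. This argument leaves the work to [6], and it does not give the opposite direction. The only earlier proof of both directions that we know is the one in [13]. It uses two reductions from SUBSET SUM with different follower's problems, analyzed in separate lemmas. Each reduction needs a large penalty constant and an extra leader's variable that creates the known solution.

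This paper makes the following contributions.

- First, we prove both directions at once, in the strong sense (see Sect. 2). The follower's ties let the leader's cost range over an interval. One endpoint is constant and the other is hard to minimize, and we are free to choose which is which. The only outside fact used is the NP-completeness of 3-SAT.

- Second, we derive the other complexity statements of [13] from the same construction (see Sect. 3). They concern decisions that are optimal in both cases with the same value, and multiple optimistic solutions. We include a proof of the membership in NP that is asserted, but not argued, in [13, Proposition 2].

A solution is *known* if it is part of the input, with the promise that it is optimal. A search problem is NP-hard if a polynomial algorithm for it would give one for 3-SAT. The $\alpha$-pessimistic and strong-weak models of [13] are a separate subject and are not treated here.

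## 2 Computational complexity: one reduction for both cases

We start from the following NP-complete problem [5].

**3-SAT:** Given a conjunction $F$ of clauses in Boolean variables $x_1,\dots,x_n$, each clause consisting of three literals on distinct variables, is $F$ satisfiable?

For later use, the construction allows clauses with any number of literals from two upward, still on distinct variables. Read the literal $\neg x_i$ as $1-x_i$, and let

$$
\mathbb X_F=\Big\{x\in[0,1]^n : \sum_{\ell\in C}\ell(x)\ge1\ \text{ for every clause } C \text{ of } F\Big\}.
$$

This polytope contains $x^\circ=(\tfrac12,\dots,\tfrac12)^\top$, and its 0–1 points are exactly the satisfying assignments of $F$. Consider the BLP

$$
\text{“}\min_{x\in\mathbb X_F}\text{”}\ z\quad\text{subject to}\quad (v,z)\in\operatorname*{argmax}_{v,\,z}\Big\{\sum_{i=1}^n v_i \;:\; 0\le v_i\le x_i,\ \ v_i\le 1-x_i\ \ (i=1,\dots,n),\ \text{ and } (2)\Big\},\tag{1}
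$$

where (2) stands for one of the two chains

$$
0\ \le\ z\ \le\ \sum_{i=1}^n v_i\ \le\ 1,\tag{2P}
$$

$$
0\ \le\ \sum_{i=1}^n v_i\ \le\ z\ \le\ 1.\tag{2O}
$$

Call the resulting instances $\mathrm P(F)$ and $\mathrm O(F)$. The letter names the case that will be hard. Both instances are built in polynomial time and satisfy A1. They also satisfy A2, because $(v,z)=0$ is always feasible and all variables lie in $[0,1]$. Define

$$
\rho(x)=\min\Big\{1,\ \sum_{i=1}^n\min\{x_i,1-x_i\}\Big\}.
$$

**Lemma 1** *On $\mathbb X_F$ we have:*

1. *$f=0$ and $f^p=\rho$ in $\mathrm P(F)$, whereas $f=\rho$ and $f^p=1$ in $\mathrm O(F)$;*
2. *$\rho\ge0$, and $\rho(x)=0$ if and only if $x$ is a satisfying assignment of $F$.*

*Proof* (1) In both instances the constraints give $\sum_i v_i\le\rho(x)$. Equality is attained: take $v_i=\min\{x_i,1-x_i\}$, scale $v$ down to sum 1 if its sum exceeds 1, and put $z=\sum_i v_i$. Thus the follower's optimal responses are the feasible points with $\sum_i v_i=\rho(x)$. The variable $z$ occurs in no constraint other than (2). Over these responses it therefore takes exactly the values

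$$
[0,\rho(x)]\ \text{ in } \mathrm P(F),\qquad [\rho(x),1]\ \text{ in } \mathrm O(F).
$$

The left endpoint is $f(x)$ and the right endpoint is $f^p(x)$.

(2) Each term $\min\{x_i,1-x_i\}$ is nonnegative and vanishes exactly when $x_i\in\{0,1\}$. □

The constraints $v_i\le x_i$ and $v_i\le1-x_i$ are the classical device for expressing integrality in a BLP [1, 6]. Their combination with clause inequalities is also standard [7, 11]. Ties that matter only to the leader already appear in [13]. The simplification here comes from (2), which confines the leader's cost to one variable and makes one of the two cases constant. The main result follows at once.

**Proposition 1** (cf. [13, Propositions 1 and 4]) *For BLPs satisfying A1 and A2, both of the following problems are strongly NP-hard:*

*(a) given an optimal optimistic solution, find an optimal pessimistic solution;*

*(b) given an optimal pessimistic solution, find an optimal optimistic solution.*

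*Proof* Let $F$ be a 3-SAT formula. Use $\mathrm P(F)$ for (a) and $\mathrm O(F)$ for (b). By Lemma 1, the case whose solution must be supplied has a constant objective function, so we supply $x^\circ$. The other case asks for a minimizer $\bar x$ of $\rho$ over $\mathbb X_F$. By Lemma 1(2), $F$ is satisfiable if and only if $\bar x$ is a 0–1 vector. All coefficients and right-hand sides are integers of absolute value at most 2, so the hardness is strong. □

**Remark 1** If the known solution is to include the follower's response, supply $v=(1/n,\dots,1/n)^\top$, with $z=0$ in (a) and $z=1$ in (b). Knowing the optimal value and the entire set of optimal leader's decisions does not help either, since that set is $\mathbb X_F$.

**Remark 2** Let $F$ be satisfiable, and change the leader's objective to $Mz$ with $M>0$. Since $\rho(x^\circ)=1$, in either instance $x^\circ$ is optimal for one case and misses the optimal value of the other by $M$. This recovers the arbitrarily large losses noted in [13, Remarks 1 and 2].

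## 3 Related questions: common and multiple optimal solutions

Call $x\in\mathbb X$ a *common optimum* if $f(x)=f^*=f_p^*=f^p(x)$. Both $f(x)$ and $f_p^*$ lie between $f^*$ and $f^p(x)$. Hence

$$
x\in\mathbb X\ \text{ is a common optimum}\quad\Longleftrightarrow\quad f^p(x)\le f^*.\tag{3}
$$

**Proposition 2** (cf. [13, Proposition 2]) *Given a BLP satisfying A1 and A2 and an optimal optimistic solution, deciding whether a common optimum exists is strongly NP-complete.*

*Proof* By Lemma 1 and (3), the common optima of $\mathrm P(F)$ are exactly the satisfying assignments of $F$. With $x^\circ$ as the supplied solution, this proves strong NP-hardness, both of deciding existence and of finding a common optimum.

For membership in NP, take any instance and compute $f^*$ from the supplied solution by solving two LPs. For $x\in\mathbb X$ and $\hat y\in Y(x)$, put

$$
g(x,\hat y)=c^\top x+\max\{d_1^\top y : y\in Y(x),\ d_2^\top y\ge d_2^\top\hat y\}.
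$$

The feasible set of this LP contains $H(x)$, and it equals $H(x)$ if $\hat y\in H(x)$. So $f^p(x)=\min_{\hat y\in Y(x)}g(x,\hat y)$. By A2 and LP duality,

$$
g(x,\hat y)=c^\top x+\min_{(\mu,\zeta)\in D}\big\{\mu^\top(h-Ax)-\zeta\,d_2^\top\hat y\big\},\qquad D=\{(\mu,\zeta)\ge0 : B^\top\mu-\zeta d_2\ge d_1\}.
$$

By (3), a common optimum therefore exists if and only if, for some $(\mu,\zeta)\in D$, the system

$$
x\in\mathbb X,\qquad \hat y\in Y(x),\qquad c^\top x+\mu^\top(h-Ax)-\zeta\,d_2^\top\hat y\le f^*\tag{4}
$$

has a solution $(x,\hat y)$. Since $D$ lies in the nonnegative orthant, the dual minimum is attained at a vertex, so we may take $(\mu,\zeta)$ to be a vertex of $D$. The polyhedron $D$ depends only on the input data, and its vertices have polynomial encoding length [9, Chapter 10]. Such a vertex is a certificate: the verifier checks that it lies in $D$ and that (4), which is linear in $(x,\hat y)$, is feasible. Both checks take polynomial time. □

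Membership in NP of the pessimistic decision problem is due to Buchheim [3, Theorem 2], who uses LP bases as certificates and also allows coupling constraints. The argument above is included to keep the paper self-contained. It combines Zeng's device [12] of letting the leader choose $\hat y$ with the independence of dual feasibility from $x$, which is also exploited in [3, 4].

**Proposition 3** (cf. [13, Proposition 3]) *Deciding whether a BLP satisfying A1 and A2 has more than one optimal optimistic solution is strongly NP-hard, even if one such solution is known.*

*Proof* We use the standard way of adding one satisfying assignment to a formula (cf. [2]). Given a 3-SAT formula $F$, take a new variable $x_0$. Let $F'$ consist of the clauses $x_0\vee C$ for all clauses $C$ of $F$, and $\neg x_0\vee x_i$ for $i=1,\dots,n$. Its satisfying assignments are the all-ones vector and the vectors $(0,a)$ for which $a$ satisfies $F$.

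By Lemma 1, these are exactly the optimal optimistic decisions of $\mathrm O(F')$. Each has the unique optimistic response $(v,z)=0$. Thus one optimal solution is known, and a second exists if and only if $F$ is satisfiable. The data are again bounded integers. □

The introduction of [13] also mentions the search for a common optimum when the known solution is pessimistic. This variant follows from $\mathrm O(F)$.

**Proposition 4** *Given a BLP satisfying A1 and A2 and an optimal pessimistic solution, deciding whether a common optimum exists is strongly coNP-hard. In particular, it is NP-hard to find a common optimum or report that there is none.*

*Proof* Take $\mathrm O(F)$ and supply $x^\circ$. By Lemma 1 and (3), a common optimum exists if and only if $\rho=1$ throughout $\mathbb X_F$. This fails if $F$ is satisfiable.

Suppose that $F$ is unsatisfiable, and let $x\in\mathbb X_F$. Round $x$ to a nearest 0–1 vector $a$, and choose a clause $C$ that $a$ violates. A literal $\ell\in C$ on the variable $x_i$ has value $\ell(x)=|x_i-a_i|=\min\{x_i,1-x_i\}$. The variables of $C$ are distinct, so the inequality $\sum_{\ell\in C}\ell(x)\ge1$ gives $\rho(x)=1$. Hence a common optimum exists exactly when $F$ is unsatisfiable. □

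**Remark 3** In Proposition 4 the whole difficulty lies in deciding existence. If a common optimum exists, then $f_p^*=f^*$, and by (3) the supplied pessimistic solution is itself a common optimum.

## 4 Concluding remarks

For a fixed decision, the optimistic and pessimistic values are the endpoints of the interval of costs that the follower's optimal responses impose on the leader. One follower's variable suffices to hold either endpoint constant while the other measures how far the decision is from a satisfying assignment. This observation gives all the hardness results of [13] in the strong sense, which reductions from SUBSET SUM do not establish.

Our instances have as many leader's variables as the formula has variables. BLPs are NP-hard already with a single leader's variable [10], and the chains (2) may be useful for comparing the two cases under such restrictions. The same may be true for locally optimal solutions, whose complexity is studied in [8].
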